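\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ld}[1]{\|#1\|_\D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ipd}[2]{\langle #1,#2\rangle_\D}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\mypar}[1]{\smallskip\noindent{\bf\em {#1}.}}

\begin{document}
\title{One Cosine Is Enough: A Short Proof, and a Correction,\\ of the Error Reduction Theorem for Dropout}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dropout perturbs a neural network by deleting hidden nodes at random. The main theorem of Jain, Kulkarni, Thakurta and Williams (2015) concerns a network with $m$ hidden nodes whose error is large and whose norm is at least that of the target. It states that, with probability at least $1/8$, dropout multiplies the error by $1-\Omega(1/\sqrt m)$. In this paper, we obtain this guarantee by averaging one pointwise inequality for the cosine. The proof needs no fourth moment, no Paley--Zygmund inequality and no tail bound for the size of the perturbation.

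The printed statement cannot be proved as it stands: a network with two nodes refutes it. We prove it verbatim when the smallest output weight $\amin$ is at most $2^{-13}$, and show that it fails for every value $\amin\geq 2^{-9}$. For arbitrary weights we prove it after two corrections: the constant in the error threshold is increased, and $\amin$ is capped at $1$. Corrections of both kinds are necessary.
\end{abstract}

\section{Introduction}
\label{sec:intro}
The training error of a neural network is not convex in its parameters, so local search can stall far above the optimum. One remedy is to perturb the network at random. \citet{APVZ} analyzed complex perturbations of the weights of polynomial networks. \citet[Theorem 1]{JKTW} then gave a guarantee for \emph{dropout} \citep{Hinton} that allows arbitrary link functions and data distributions. That theorem is our subject. We do not revisit their separate results on convex learning and privacy.

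Their argument, the only one we are aware of, writes the change in error as a linear term plus a quadratic term in the dropout signs. It bounds the second and fourth moments of the linear term and applies the Paley--Zygmund inequality. It must then ensure that the quadratic term is small on most of the resulting event.

\mypar{A shorter proof} We keep the decomposition and replace all the probability estimates by one observation. If a dropout pattern and its complement both fail to reduce the error enough, then the linear term cannot be much larger than the quadratic term, and this bounds its cosine from below. The mean of that cosine is an explicit product, which is small. Comparing the two proves the theorem (see Theorem~\ref{thm:main}). Cosines are a classical tool for anti-concentration; Section~\ref{sec:related} describes what we borrow.

\mypar{Correcting the statement} The theorem is false as printed in \citet{JKTW} (see Theorem~\ref{thm:counter}). The corrected version retains the probability $1/8$, the full generality of the model, and the dependence on $m$ of both the threshold and the rate. For $\amin\leq 1$ its conclusion is exactly the printed one, and only the numerical constant in the hypothesis changes.

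\smallskip
{\bf Paper Organization}: Section~\ref{sec:dropout} contains the theorem, its proof, its application and a comparison with earlier work. Section~\ref{sec:limits} gives the counterexamples, which the proof does not use.

\section{Error reduction by dropout in neural networks}
\label{sec:dropout}
In this section we recall the model and the claim of \citet{JKTW}, and then prove the guarantee from first principles.

\mypar{Problem Setting} Inputs are drawn from a distribution $\D$ on $\X\subseteq\R^p$. For real square-integrable functions, write $\ipd{u}{v}=\E_{x\sim\D}[u(x)v(x)]$ and $\ld{u}^2=\ipd{u}{u}$. An estimate $g$ of a target $f$ has error $L=\ld{g-f}^2$.

\mypar{Neural network architecture} Hidden node $i\in[m]$ has link function $\phi_i$ and output weight $\alpha_i$. The target is $f(x)=\sum_i\alpha_i\phi_i(\ip{\theta_i^*}{x})$ and the estimate is $g=\sum_i\alpha_ig_i$, where $g_i(x)=\phi_i(\ip{\theta_i}{x})$. We only use that $f$ and the $g_i$ are square-integrable. Put
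\[
\amin=\min_i|\alpha_i|,\qquad V=\sum_i\alpha_i^2\ld{g_i}^2,\qquad W=\|\alpha\|_2^2\max_i\ld{g_i}^2,
\]
and note that $V\leq W$.

\mypar{Dropout heuristic} Dropout replaces $g$ by $\hat g=2\sum_i\alpha_ib_ig_i$, where the $b_i\in\{0,1\}$ are independent and uniform. From now on, all probabilities and expectations are over these bits. Since $\E[2b_i]=1$, we have $\E[\hat g(x)]=g(x)$ for every $x$, which is one assertion of \citet[Theorem 1]{JKTW}. The other assertion is that $\ld{g}\geq\ld{f}$ and
\begin{equation}
L\geq\frac{W\sqrt m}{16\sqrt{\amin}}
\label{eq:hyp}
\end{equation}
together imply
\begin{equation}
\Pr\left[\ld{\hat g-f}^2\leq\left(1-\sqrt{\frac{\amin}{16m}}\right)L\right]\geq\frac18.
\label{eq:conc}
\end{equation}
We assume $L>0$. (If $L=0$, each threshold condition in this section forces $V=0$, so $\ld{\hat g-f}=0$ always.)

\begin{thm}[Error reduction]
\label{thm:main}
If $\ld{g}\geq\ld{f}$, then for every $\gamma\geq0$,
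\begin{equation}
\Pr\left[\ld{\hat g-f}^2\leq(1-\gamma)L\right]\;\geq\;\frac{3}{14}-\frac{m\gamma^2}{2}-\frac{\sqrt m\,V}{2L}.
\label{eq:main}
\end{equation}
In particular:
\begin{enumerate}
\item[i)] If $L\geq9\sqrt m\,V$, then \eqref{eq:conc} holds with $\amin$ replaced by $1$, and hence with $\amin$ replaced by $\min\{\amin,1\}$.
\item[ii)] If $0<\amin\leq2^{-13}$, then \eqref{eq:hyp} implies \eqref{eq:conc} exactly as printed.
\end{enumerate}
\end{thm}

Part i) contains the corrected theorem: \eqref{eq:hyp} implies \eqref{eq:conc} once the factor $1/16$ in \eqref{eq:hyp} becomes $9$ and $\amin$ is capped at $1$ in both. It also shows that small output weights cost nothing, either in the threshold or in the rate.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mu_i=2b_i-1\in\{-1,1\}$ and $c_i=2\alpha_i\ipd{g_i}{g-f}$. Expanding the square gives
\begin{equation}
\ld{\hat g-f}^2=L+A+B,\qquad A=\Big\|\sum_i\mu_i\alpha_ig_i\Big\|_\D^2,\qquad B=\sum_i\mu_ic_i.
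\label{eq:split}
\end{equation}
Here $\E[A]=V$. Also $\sum_ic_i=L+\ld{g}^2-\ld{f}^2\geq L$, so $\sum_ic_i^2\geq L^2/m$.

Call $\mu$ \emph{good} if $A+B\leq-\gamma L$. We want to bound $q=\Pr[\mu\text{ is good}]$. Negating $\mu$ preserves $A$ and negates $B$. So if neither $\mu$ nor $-\mu$ is good, then $|B|\leq\gamma L+A$, that is, $B$ is within $A$ of a point of $[-\gamma L,\gamma L]$. The cosine is $1$-Lipschitz and $\cos x\geq1-x^2/2$. Hence, for every $\mu$ and every $\lambda>0$,
\[
\cos(\lambda B)\;\geq\;1-\tfrac12(\lambda\gamma L)^2-\lambda A-2\cdot\mathbf 1[\mu\text{ or }-\mu\text{ is good}],
\]
where we use only $\cos\geq-1$ when the indicator is $1$. Average over $\mu$. By independence, $\E[\cos(\lambda B)]=\operatorname{Re}\E[e^{\mathrm i\lambda B}]$ factors, and we get
\begin{equation}
\prod_i\cos(\lambda c_i)\;\geq\;1-\tfrac12(\lambda\gamma L)^2-\lambda V-4q.
\label{eq:avg}
\end{equation}

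Choose $\lambda=\min\{2\sqrt m/L,\ \pi/(2\max_i|c_i|)\}$. If $\lambda$ equals the second value, the product is zero. If it equals the first, the product is at most $\exp(-\frac12\lambda^2\sum_ic_i^2)\leq e^{-2}<1/7$, because $0\leq\cos x\leq e^{-x^2/2}$ for $|x|\leq\pi/2$ (integrate $\tan x\geq x$). In both cases \eqref{eq:avg} gives $4q\geq\frac67-2m\gamma^2-2\sqrt m\,V/L$, which is \eqref{eq:main}.

For i), take $\gamma^2=1/(16m)$ to get $q\geq\frac3{14}-\frac1{32}-\frac1{18}>\frac18$. For ii), take $\gamma^2=\amin/(16m)$. By \eqref{eq:hyp}, $\sqrt m\,V/L\leq16\sqrt{\amin}<16/90$, so $q\geq\frac3{14}-2^{-18}-\frac4{45}>\frac18$.
\end{proof}

\subsection{Application: Networks with bounded nodes}
\label{sec:app}
\citet[Section 2.1]{JKTW} apply their theorem to learning polynomials, in the regime $\alpha_i=\Theta(1)$ and $\ld{g_i}=\Theta(1)$. There $V=\Theta(m)$. By Theorem~\ref{thm:main}, if $\ld{g}\geq\ld{f}$ and the error exceeds a threshold of order $m^{3/2}$, then with probability at least $1/8$ dropout multiplies it by at most $1-1/(4\sqrt m)$. These are the orders of magnitude used in their comparison with \citet{APVZ}, so the corrections do not affect it. As in their paper, the guarantee concerns a single perturbation.

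\subsection{Comparison to related work}
\label{sec:related}
The first paragraph of our proof follows \citet{JKTW}. The decomposition \eqref{eq:split}, the value of $\E[A]$ and the use of $\ld{g}\geq\ld{f}$ to bound $\sum_ic_i^2$ are theirs. Their proof needs repair in three places. Its variance computation acquires an extra factor $\alpha_i$, which is how $\amin$ enters. It uses $\E[B^4]\leq2(\E[B^2])^2$, whereas the ratio is $3-2/m$ when the $c_i$ are equal. Finally, it leaves the tail bound for $A$ implicit, and the threshold \eqref{eq:hyp} is too low to supply one.

Their route can be completed. Suppose $L\geq K\sqrt m\,V$ and $\gamma=1/(4\sqrt m)$. The correct fourth moment bound, the Paley--Zygmund inequality, symmetry, Markov's inequality for $A$ and a union bound give
\[
q\geq\frac{(1-s^2)^2}{6}-\frac{1}{K(s-1/4)}\qquad\text{for }1/4<s<1.
\]
For this to reach $1/8$, $K$ must exceed $1000$. Inequality \eqref{eq:avg} takes the place of that whole chain and works with $K=9$. The saving comes from charging $A$ through its mean, so that no event on which $A$ is small has to be isolated.

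Bounding concentration through the characteristic function is a classical idea \citep{Esseen}. Products of cosines underlie the proof of the sharp Khintchine inequalities by \citet{Haagerup}. Much finer tail bounds for sums of random signs are proved by \citet{KK}, \citet{DK} and \citet{HP}. Those bounds compare the sum with a fixed threshold, while our threshold $\gamma L+A$ depends on the same signs as $B$. We use none of these results. What we add is the observation that a single frequency, together with the Lipschitz property of the cosine, handles both terms at once.

\section{Limits of error reduction by dropout}
\label{sec:limits}
In this section we show that the departures of Theorem~\ref{thm:main} from the printed statement are forced, up to the values of absolute constants.

\begin{thm}[Counterexamples]
\label{thm:counter}
There are networks with $\ld{g}=\ld{f}$ and all output weights equal to $a$ that have the following properties.
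\begin{enumerate}
\item[i)] For every $a\geq2^{-9}$ and $m=2$: condition \eqref{eq:hyp} holds, but no dropout pattern decreases the error.
\item[ii)] For every $a>0$, every $0<\kappa<1/2$ and all large $m$: $L\geq\kappa\sqrt m\,W$, but the error decreases with probability less than $1/8$.
\item[iii)] For every $a>64$ and every $m$: $L=4mW$, but \eqref{eq:conc} fails.
\end{enumerate}
\end{thm}

Part i) refutes the printed statement. Part ii), with $a=1$ and $\kappa=1/16$, refutes it for wide networks too, and shows that a threshold of order $\sqrt m\,W$ is needed. Part iii) shows that no choice of the constant in \eqref{eq:hyp} removes the need to cap $\amin$.

\begin{proof}[Proof of Theorem \ref{thm:counter}]
Let $\D$ be uniform on $\X=\{-1,1\}^{m+1}$ and let every $\phi_i$ be the identity. We identify the function $\ip{\theta}{\cdot}$ with the vector $\theta$. Then $\ipd{\cdot}{\cdot}$ is the Euclidean inner product.

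For i), take unit vectors $u,w$ with $\ip{u}{w}=1/2$, and set $\theta_1=\theta_2=u$ and $\theta_1^*=\theta_2^*=w$. Then $g=2au$, $f=2aw$, $L=4a^2$ and $W=2a^2$. So \eqref{eq:hyp} reads $\sqrt a\geq\sqrt2/32$, that is, $a\geq2^{-9}$. If $k\in\{0,1,2\}$ nodes are kept, then $\hat g=2aku$ and
\[
\ld{\hat g-f}^2=4a^2(k^2-k+1)\geq L.
\]

For the other parts, let $e_0,\dots,e_m$ be the standard basis and fix $\rho\in[0,1]$. Set $\theta_i=\sqrt\rho\,e_0+\sqrt{1-\rho}\,e_i$ and $\theta_i^*=-\theta_i$, so that $f=-g$. The $c_i$ are equal and sum to $L$. With $M=\sum_i\mu_i$, we have
\[
W=a^2m,\qquad L=4a^2m(1-\rho+\rho m),\qquad A=a^2\big((1-\rho)m+\rho M^2\big),\qquad B=LM/m.
\]
By symmetry and Chebyshev's inequality, $\Pr[M\leq-s]\leq m/(2s^2)$ for $s>0$.

For ii), take $\rho=\kappa/(4\sqrt m)$. The ratio $r=L/(\sqrt m\,W)=\kappa+4(1-\rho)/\sqrt m$ is at least $\kappa$ and tends to $\kappa$. The event $A+B\leq0$ forces $M\leq-(1-\rho)\sqrt m/r$. Its probability is therefore at most $r^2/(2(1-\rho)^2)$, which tends to $\kappa^2/2<1/8$.

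For iii), take $\rho=1$, so that $L=4mW$, and let $\gamma^2=a/(16m)$. The event $A+B\leq-\gamma L$ forces $M\leq-\gamma m$. Its probability is therefore at most $1/(2m\gamma^2)=8/a<1/8$.
\end{proof}

\mypar{Note} We have not determined the best constants. The printed implication is proved for $\amin\leq2^{-13}$ and refuted for $\amin\geq2^{-9}$. Between these values we prove \eqref{eq:conc} under the hypothesis $L\geq9\sqrt m\,V$, and leave open whether \eqref{eq:hyp} suffices. Likewise, the best constant in place of $9$ lies between $1/2$ and $9$, and the largest admissible cap on $\amin$ lies between $1$ and $64$.

\end{document}
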